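# Prediction-Powered Regression with In-Context Pseudo-Labels: The Minimax Cost of Reusing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when the model that produces pseudo-labels reads the labeled sample, as tabular foundation models do. The same labels then serve for generation and for calibration. The generator is arbitrary, except that deleting one example changes its output by at most $\gamma$ in root mean square. For calibration functions of smoothness $\beta$ in $d$ variables, we show that reusing the labels adds the term $\gamma^{\min\{1,\,4\beta/(2\beta+d+2)\}}$ to the minimax calibration rate. The bounds match up to constants, apart from a logarithm when $2\beta=d+2$, and they determine when in-context pseudo-labels improve on the supervised rate. The rate is attained by an explicit estimator that compares pseudo-labels only when they come from the same context. The lower bound holds even for procedures that know the generator completely. We also show that the usual practice, which computes leave-one-out pseudo-labels for labeled observations only, can force a polynomially slower rate on every estimator.

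## 1 Introduction

Pseudo-labels are increasingly produced by models that read the labeled data. A tabular foundation model, or a language model prompted with examples, takes labeled observations as its *context* and returns a prediction for a new input (Hollmann et al., 2025). When labels are scarce, one wants to place all of them in the context and then use them again to calibrate the output. The observations used for calibration are then dependent.

Su, Zhou and Huang (2026), hereafter SZH, analyze pseudo-labels that do not depend on the labeled sample. Let the target have Hölder smoothness $\beta_{\rm out}$ in $d_{\rm out}$ variables, and the calibration function smoothness $\beta_{\rm in}$ in $d_{\rm in}$ variables. With $N_\ell$ labeled and $N_u\ge N_\ell$ unlabeled observations, they obtain, up to logarithms, the minimax rate

$$
N_u^{-r_{\rm out}}+\min\{N_\ell^{-r_{\rm out}},\,N_\ell^{-r_{\rm in}}\},\qquad r_a=\frac{2\beta_a}{2\beta_a+d_a}. \tag{1.1}
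$$

Their data analysis, however, uses leave-one-out contexts for labeled observations and the full context for unlabeled ones. They list a theory for this dependence as their first open problem.

We consider the following model. The target is $f^*(x)=\mathbb E(Y\mid X=x)$ on $[0,1]^{d_x}$. The generator may use a further Euclidean input $V$, such as an encoded text or image, and we write $U=(X,V)$. There are two independent samples,

$$
\mathcal L=\{(U_i,Y_i)\}_{i=1}^{N_\ell}\overset{\rm iid}\sim P,\qquad \mathcal U=\{U_j'\}_{j=1}^{N_u}\overset{\rm iid}\sim P_U,\qquad N_u\ge N_\ell\ge2 .
$$

A *generator* is a measurable map $G(u;\mathcal C)\in[0,1]^p$, where the context $\mathcal C$ is an unordered collection of labeled observations. Taking $p>1$ covers several models at once. Thus $d_{\rm out}=d_x$ and $d_{\rm in}=d_x+p$. Deleting one observation from $\mathcal L$ is assumed to change the output by at most $\gamma$ in root mean square.

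Two literatures bear on this problem. Stacking fits a second model to out-of-sample predictions (Wolpert, 1992; Breiman, 1996), and its general oracle inequalities rely on large validation folds (van der Laan et al., 2007). The theory of algorithmic stability controls the cross-validation error of a fixed loss (Bousquet and Elisseeff, 2002; Kale et al., 2011; Bayle et al., 2020). To our knowledge, neither gives the optimal accuracy of a nonparametric second stage fitted to leave-one-out predictions.

We answer three questions.

**(i) What does reusing the labels cost?** Relative to the best smooth calibration of the full-context generator, the minimax rate is

$$
\Psi=N_u^{-r_{\rm out}}+\min\{N_\ell^{-r_{\rm out}},\,\psi\},\qquad 
\psi=N_\ell^{-r_{\rm in}}+\gamma^{s},\qquad 
s=\min\Big\{1,\frac{4\beta_{\rm in}}{2\beta_{\rm in}+d_{\rm in}+2}\Big\} \tag{1.2}
$$

(Corollary 1 and Theorem 2). The case $\gamma=0$ recovers (1.1) without logarithms.

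**(ii) When is the supervised rate still improved?** For $N_u/N_\ell\to\infty$, this happens exactly when $r_{\rm in}>r_{\rm out}$ and $\gamma=o(N_\ell^{-r_{\rm out}/s})$ (Corollary 2).

**(iii) Which calls to the generator are needed?** It suffices to apply the leave-one-out contexts to the unlabeled inputs as well, and no further access improves the rate. Without these calls, every estimator can be polynomially slower (Theorem 3).

Section 2 defines the estimator and Section 3 bounds its risk. Section 4 gives the minimax results. Section 5 treats a linear example, Section 6 discusses related methods, and Section 7 states what remains open. All proofs are in the Supplementary Material (SM).

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed class parameters, never on $N_\ell$, $N_u$ or $\gamma$. The sample $\mathcal L$ without observation $i$ is $\mathcal L^{-i}$. An unindexed $(U,Y)$ is a fresh draw from $P$. For functions, $\|g\|$ is the $L^2(P_U)$ norm and $\|g\|_{\mathbb E}=(\mathbb E\|g\|^2)^{1/2}$. Hölder balls $C^\beta(\Omega,B)$ have the usual meaning, as in SZH, and $\mathrm{clip}_a$ is the projection onto $[-a,a]$.

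## 2 Prediction-Powered Estimation via Context Matching

### 2.1 Calibration Given a Context

Let $\widetilde Y=G(U;\mathcal L)$. Conditionally on $\mathcal L$, define the calibration function and the calibrated pseudo-label by

$$
\mu^*_{\mathcal L}(x,\tilde y)=\mathbb E(Y\mid X=x,\widetilde Y=\tilde y,\mathcal L),\qquad m_{\mathcal L}(u)=\mu^*_{\mathcal L}\{x,G(u;\mathcal L)\}.
$$

The tower property gives

$$
f^*(x)=\mathbb E\{m_{\mathcal L}(U)\mid X=x,\mathcal L\}. \tag{2.1}
$$

The difficulty is that no labeled observation is independent of the context that defines $m_{\mathcal L}$.

### 2.2 Two-Step Construction

Choose a feature map $\Phi:[0,1]^{d_{\rm in}}\to\mathbb R^q$ and a ridge parameter $\lambda>0$. Split $\mathcal U$ into $\mathcal U_1$, of size $N_1=\lceil N_u/2\rceil$, and the remainder $\mathcal U_2$. For a context $\mathcal C$, put $\Phi_{\mathcal C}(u)=\Phi\{x,G(u;\mathcal C)\}$ and

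$$
\widehat\Sigma_{\mathcal C}=\frac1{N_1}\sum_{u\in\mathcal U_1}\Phi_{\mathcal C}(u)\Phi_{\mathcal C}(u)^\top,\qquad 
k_{\mathcal C}(u',u)=\Phi_{\mathcal C}(u')^\top(\widehat\Sigma_{\mathcal C}+\lambda I)^{-1}\Phi_{\mathcal C}(u).
$$

- **Step 1: Matched calibration.** Estimate $m_{\mathcal L}$ by

$$
\widehat F(u)=\frac1{N_\ell}\sum_{i=1}^{N_\ell}Y_i\,k_{\mathcal L^{-i}}(U_i,u). \tag{2.2}
$$

- **Step 2: Regression on $X$.** On $\mathcal U_2$, regress $\mathrm{clip}_\sigma\widehat F(U_j')$ on piecewise polynomials in $X_j'$, with $\sigma$ from Assumption 1 below. Use the modified least-squares estimator of Forster and Warmuth (2002), and call the result $\widehat f$.

Each term of (2.2) uses one context for the labeled input, the covariance matrix and the evaluation point. Pseudo-labels from different contexts are never compared, because their difference carries the omitted response.

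## 3 Risk Bounds for the Matched Estimator

**Assumption 1 (Target and noise).** $f^*\in C^{\beta_{\rm out}}([0,1]^{d_x},B_{\rm out})$, and $\mathbb E(Y^2\mid U)\le\sigma^2$ almost surely.

**Assumption 2 (Mean-square stability).** For some $\gamma\in[0,1]$,
$$\mathbb E\|G(U;\mathcal L)-G(U;\mathcal L^{-1})\|_2^2\le\gamma^2 .$$

Let $\mathcal P_\gamma$ be the class of pairs $(P,G)$ satisfying both assumptions. The distribution of $U$ is unrestricted. With $\mathcal H=C^{\beta_{\rm in}}([0,1]^{d_{\rm in}},B_{\rm in})$, define the risk and the *oracle calibration error* by

$$
\mathcal R(\widehat f)=\mathbb E\|\widehat f-f^*\|^2,\qquad 
A=\mathbb E\inf_{\mu\in\mathcal H}\big\|\mu\{x,G(u;\mathcal L)\}-m_{\mathcal L}(u)\big\|^2 .
$$

The model of SZH is the case $V=\widetilde Y$ and $G(u;\mathcal C)=v$, where $\gamma=A=0$. In their application there is no side input. Then $m_{\mathcal L}=f^*$, and $A$ is the risk of the foundation model after its best smooth correction.

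**Theorem 1 (General features).** *Let $(P,G)\in\mathcal P_\gamma$. Suppose $\|\Phi\|_2\le H$ and $\Phi$ is $L$-Lipschitz in $\tilde y$. Put $\chi=1+H^2/\lambda$ and $\pi=q\exp\{-N_1/(8\chi)\}$. Let $\theta\in\mathbb R^q$ be any function of $\mathcal L$ with $\|\theta\|_2\le b_0$ and $\|\theta^\top\Phi\|_\infty\le b_0$. Then, for an absolute constant $C$,*

$$
\|\widehat F-m_{\mathcal L}\|_{\mathbb E}\le\|\theta^\top\Phi_{\mathcal L}-m_{\mathcal L}\|_{\mathbb E}
+C(\sigma+b_0)\Big(\frac q{N_\ell}+\lambda+\frac{L^2\gamma^2}{\lambda}+\chi^2\pi\Big)^{1/2}.
$$

Dependence enters only through $L^2\gamma^2/\lambda$. This term has no factor $q$, and it requires no lower bound on the covariance matrices. Weighted wavelet features give the following rate.

**Corollary 1 (Convergence rate).** *Suppose $2\beta_{\rm in}\ne d_{\rm in}+2$. With the tuning in Section S1.3, uniformly over $\mathcal P_\gamma$,*

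$$
\|\widehat F-m_{\mathcal L}\|_{\mathbb E}\le\sqrt A+C\sqrt\psi,\qquad 
\mathcal R(\widehat f)\le5A+C\big(\psi+N_u^{-r_{\rm out}}\big).
$$

*If $2\beta_{\rm in}=d_{\rm in}+2$, the same holds with $\gamma^s$ replaced by $\gamma\log(e/\gamma)$.*

Without a side input, $\widehat F$ itself estimates $f^*$, and the first inequality applies directly.

## 4 Minimax Bounds and Comparisons

We compare the three observation structures in Table 1. The first, LOO, is the one in the application of SZH. Fix any constant $c_A\ge5$. For a structure $\iota$, define the *minimax cost*

$$
\mathfrak M_\iota=\inf_{\widehat f}\ \sup_{(P,G)\in\mathcal P_\gamma}\{\mathcal R(\widehat f)-c_AA\},
$$

where $\widehat f$ uses only what $\iota$ provides. This is the smallest remainder possible in an oracle inequality. Clearly $\mathfrak M_{\rm Open}\le\mathfrak M_{\rm Matched}\le\mathfrak M_{\rm LOO}$.

**Table 1.** Observation structures, for $2\beta_{\rm in}\notin\{d_{\rm in},d_{\rm in}+2\}$.

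| Setting | Available besides $\mathcal L$ and $\mathcal U$ | Minimax cost |
|---|---|---|
| LOO | All $G(U_i;\mathcal L^{-i})$ and $G(U_j';\mathcal L)$ | $\asymp\Psi$ if $\psi\ge N_\ell^{-1/2}$; otherwise it can be polynomially larger |
| Matched | As in LOO, and all $G(U_j';\mathcal L^{-i})$ | $\asymp\Psi$ |
| Open | The map $G$ itself | $\asymp\Psi$ |

**Theorem 2 (Minimax lower bound).** *There is $c>0$, depending only on the class parameters and $c_A$, such that $\mathfrak M_{\rm Open}\ge c\Psi$ for all $N_u\ge N_\ell\ge2$ and $\gamma\in[0,1]$.*

The proof builds pseudo-labels that nearly equal $f^*$ after a local affine map with an unknown sign. The generator removes their in-sample association with the responses, so the labeled data cannot reveal that sign. Leaving an observation out would normally restore the association. To prevent this, the generator guesses the missing response from a parity check. With constant probability, all guesses in a region are correct at once.

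### 4.1 Minimax Optimality

Combining Corollary 1, Theorem 2 and the supervised bound $N_\ell^{-r_{\rm out}}$ gives the main result.

**Corollary 2 (Minimax rate).** *Suppose $2\beta_{\rm in}\ne d_{\rm in}+2$. Then*
$$\mathfrak M_{\rm Open}\asymp\mathfrak M_{\rm Matched}\asymp\Psi .$$
*If $N_\ell\to\infty$ and $N_u/N_\ell\to\infty$, these costs are $o(N_\ell^{-r_{\rm out}})$ if and only if $r_{\rm in}>r_{\rm out}$ and $\gamma=o(N_\ell^{-r_{\rm out}/s})$.*

The calibration rate $\psi$ has the same order as for independent pseudo-labels exactly when

$$
\gamma\lesssim N_\ell^{-\max\{r_{\rm in},\ 1/2+1/(2\beta_{\rm in}+d_{\rm in})\}} .
$$

This exponent is always below one, so reuse is free for every generator with $\gamma=O(1/N_\ell)$. At the other extreme, when $\gamma$ is of constant order, no procedure can guarantee a remainder below the supervised rate.

### 4.2 Minimax Comparisons Across Observation Structures

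**Theorem 3 (Leave-one-out data alone).**

*(i) If $2\beta_{\rm in}\notin\{d_{\rm in},d_{\rm in}+2\}$, then*
$$\mathfrak M_{\rm LOO}\lesssim N_u^{-r_{\rm out}}+\min\{N_\ell^{-r_{\rm out}},\ \psi+N_\ell^{-1/2}\}.$$

*(ii) If $2\beta_{\rm in}>d_x$ and $\gamma\le N_\ell^{-1/2}$, then for every $N_u$,*
$$\mathfrak M_{\rm LOO}\gtrsim\min\Big\{N_\ell^{-r_{\rm out}},\ N_\ell^{-1/2}\big(\gamma\sqrt{N_\ell}\big)^{1-d_x/(2\beta_{\rm in})}\Big\}.$$

For an example, let $2\beta_{\rm in}>d_{\rm in}+2$, $r_{\rm in}>r_{\rm out}$, $\gamma=N_\ell^{-r_{\rm in}}$ and $N_u^{r_{\rm out}}\ge N_\ell^{r_{\rm in}}$. Then

$$
\mathfrak M_{\rm Matched}\asymp N_\ell^{-r_{\rm in}},\qquad 
\mathfrak M_{\rm LOO}\gtrsim N_\ell^{-\max\{r_{\rm out},\,r_{\rm in}-\alpha\}},\qquad 
\alpha=\frac{d_x(r_{\rm in}-1/2)}{2\beta_{\rm in}}>0 .
$$

The gap is polynomial, and it applies to every estimator based on LOO data, including those of SZH. If $r_{\rm out}\ge r_{\rm in}-\alpha$, LOO data guarantee no improvement on the supervised rate, whereas matched data attain (1.1).

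**Remark 1 (Computation).** Matched calibration uses the same $N_\ell$ leave-one-out contexts as LOO. It queries each of them at $N_u+1$ inputs instead of one.

## 5 Linear Calibration and Label Leakage

A linear example shows that stability alone does not protect least squares. Let $X$ and $Y$ be independent Bernoulli$(1/2)$ variables, so that $f^*\equiv1/2$. Take

$$
G(x;\mathcal C)=\frac{x+\sum_{(x',y')\in\mathcal C}y'}{N_\ell+1},
$$

which has $\gamma\le1/(N_\ell+1)$. With $T=\sum_iY_i$, the leave-one-out pseudo-labels are $(T+X_i-Y_i)/(N_\ell+1)$.

Regressing $Y_i$ on these values and an intercept amounts to regressing $Y_i$ on $X_i-Y_i$. The slope tends to $-1/2$ and the intercept to $1/2$. Applied to the full-context pseudo-label, the fit tends to $(1-x)/2$, whose squared error is $1/8$. This is the target leakage described by Prokhorenkova et al. (2018).

Now use (2.2) with $\Phi=(1,\tilde y)^\top$ and $\lambda=0$. The kernel is invariant under affine changes of $\tilde y$, so it is the kernel of linear regression on $x$ for every context. The leakage disappears, and the squared error is $O_P(1/N_\ell)$.

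## 6 Connections With Existing Methods

**wPPRC and PAST.** Identity (2.1) and the plan of calibrating before regressing come from Xia and Wainwright (2024) and SZH. Their calibration samples are independent. Zhou (2026) also corrects a fixed black-box predictor.

**Cross-prediction and stability.** Chen et al. (2022) and Zrnic and Candès (2024) use stability to reuse labels when estimating finite-dimensional parameters. Nagler (2023) studies the sensitivity of prior-data fitted networks to single examples. Our Lemma S1 is a Hilbert-space form of a known second-moment argument (Kale et al., 2011; Bayle et al., 2020; Bousquet et al., 2020). The new step is to apply it to the whole smoothing kernel.

**Sample splitting and aggregation.** Holding out $k$ labels calibrates a generator with a smaller context. If Assumption 2 held at all context sizes and $\beta_{\rm in}\ge1$, the triangle inequality would give the remainder $k^{-r_{\rm in}}+k^2\gamma^2$. Its best exponent in $\gamma$ is $2r_{\rm in}/(2+r_{\rm in})<s$. Bellec (2018) and Peng (2026) obtain optimal aggregation rates without splitting, for affine estimators.

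**Lower bounds.** Luo and Barber (2024) limit black-box tests of an algorithm's risk, also under stability. Chakraborty et al. (2026) impose stability on the estimator, whereas our estimators are unrestricted. Parity counterexamples to leave-one-out estimation are classical (Kearns and Ron, 1999), and our guessing rule is the parity strategy from hat-guessing games. The passage to a known generator uses additive secret sharing. Cryptographic constructions play a related role in adaptive data analysis (Hardt and Ullman, 2014).

## 7 Conclusion

Labels placed in a generator's context can be reused for calibration at the cost $\gamma^s$, and this cost cannot be reduced in general. Attaining it can require leave-one-out pseudo-labels on the unlabeled sample.

Several points remain open. (1) A logarithmic gap remains at $2\beta_{\rm in}=d_{\rm in}+2$. (2) Theorem 3 does not determine the exact LOO rate when $\psi\ll N_\ell^{-1/2}$. (3) Our tuning uses $\gamma$ and the smoothness orders. (4) The least favorable generators are artificial, and their oracle error is small but not zero. Narrower classes, such as generators stable at every context size, may allow faster rates.

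# Supplementary Material

Throughout, $n=N_\ell$, $\beta=\beta_{\rm in}$ and $d=d_{\rm in}$.

## S1 Proofs of the Upper Bounds

### S1.1 A Leave-One-Out Inequality

**Lemma S1.** *Let $a_{\mathcal C}(u)$ be bounded and measurable, with values in a separable Hilbert space. For fixed $\mathcal C$ put $\bar a_{\mathcal C}=\mathbb E\{Ya_{\mathcal C}(U)\}$, and let $\Delta=\mathbb E\|a_{\mathcal L}(U)-a_{\mathcal L^{-1}}(U)\|^2$. Then*

$$
\mathbb E\Big\|\frac1n\sum_iY_ia_{\mathcal L^{-i}}(U_i)-\bar a_{\mathcal L}\Big\|^2\le\frac{2\sigma^2}n\,\mathbb E\|a_{\mathcal L^{-1}}(U)\|^2+6\sigma^2\Delta .
$$

*Proof.* Let $\xi_i=Y_ia_{\mathcal L^{-i}}(U_i)-\bar a_{\mathcal L^{-i}}$, and let $\mathbb E_i$ integrate out observation $i$. Then $\mathbb E_i\xi_i=0$ and $\mathbb E\|\xi_i\|^2\le\sigma^2\mathbb E\|a_{\mathcal L^{-1}}(U)\|^2$. For $i\ne j$,

$$
\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\mathbb E_j\xi_i,\ \xi_j-\mathbb E_i\xi_j\rangle\le\mathbb E\|\xi_1-\mathbb E_2\xi_1\|^2=\tfrac12\mathbb E\|\xi_1-\xi_1'\|^2,
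$$

where $\xi_1'$ uses an independent copy of observation 2. The two contexts in $\xi_1$ and $\xi_1'$ are independent of $(U_1,Y_1)$ and have the joint law of $(\mathcal L^{-1},\mathcal L^{-2})$. Since centering reduces second moments, the last expression is at most

$$\tfrac12\sigma^2\,\mathbb E\|a_{\mathcal L^{-1}}(U)-a_{\mathcal L^{-2}}(U)\|^2\le2\sigma^2\Delta .$$

Jensen's inequality also gives $\mathbb E\|n^{-1}\sum_i\bar a_{\mathcal L^{-i}}-\bar a_{\mathcal L}\|^2\le\sigma^2\Delta$. Combine the two parts using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. ∎

### S1.2 Proof of Theorem 1

For a context $\mathcal C$, define $S:\mathbb R^q\to L^2(P_U)$ by $S\theta=\theta^\top\Phi_{\mathcal C}$. Let $\widehat S$ be the same map into $L^2$ of the empirical law of $\mathcal U_1$. Put

$$
\Sigma=S^*S,\qquad \widehat\Sigma=\widehat S^*\widehat S,\qquad R=(\widehat\Sigma+\lambda I)^{-1},\qquad K=SRS^* .
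$$

The operator $K=K_{\mathcal C}$ has kernel $k_{\mathcal C}$, so its Hilbert–Schmidt norm always satisfies $\|K\|_{\rm HS}\le\chi-1$.

Call $\mathcal C$ *good* if $\Sigma+\lambda I\preceq2(\widehat\Sigma+\lambda I)$. We use the matrix Chernoff bound (Tropp, 2012). It states that the average of $N_1$ independent positive semidefinite $q\times q$ matrices, each with mean $I$ and norm at most $\chi$, has smallest eigenvalue below $1/2$ with probability at most $qe^{-N_1/(8\chi)}$. Apply it to

$$(\Sigma+\lambda I)^{-1/2}\{\Phi_{\mathcal C}(u)\Phi_{\mathcal C}(u)^\top+\lambda I\}(\Sigma+\lambda I)^{-1/2},\qquad u\in\mathcal U_1 .$$

Each fixed context is therefore good with probability at least $1-\pi$. For a good context, in operator norm,

$$
\|SR^{1/2}\|\le\sqrt2,\quad \|SR\|\le\sqrt{2/\lambda},\quad \|SR\widehat S^*\|\le\sqrt2,\quad 0\preceq K\preceq2I. \tag{S.1}
$$

As $K$ has rank at most $q$, we obtain $\mathbb E\|K_{\mathcal L^{-1}}\|_{\rm HS}^2\le4q+\chi^2\pi$.

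*Stability of the kernel.* Let unprimed operators refer to $\mathcal L$ and primed ones to $\mathcal L^{-1}$. From $R-R'=R'(\widehat\Sigma'-\widehat\Sigma)R$,

$$
K-K'=(S-S')RS^*+S'R'(S-S')^*+S'R'\big\{\widehat S'^*(\widehat S'-\widehat S)+(\widehat S'-\widehat S)^*\widehat S\big\}RS^* .
$$

If both contexts are good, (S.1) yields

$$
\|K-K'\|_{\rm HS}\le\lambda^{-1/2}\big(2\sqrt2\,\|S-S'\|_{\rm HS}+4\|\widehat S-\widehat S'\|_{\rm HS}\big).
$$

Each norm on the right has second moment $\mathbb E\|\Phi_{\mathcal L}(U)-\Phi_{\mathcal L^{-1}}(U)\|_2^2\le L^2\gamma^2$. Hence

$$\mathbb E\|K-K'\|_{\rm HS}^2\le47L^2\gamma^2/\lambda+8\chi^2\pi .$$

Apply Lemma S1, conditionally on $\mathcal U_1$, with $a_{\mathcal C}(u)=k_{\mathcal C}(u,\cdot)\in L^2(P_U)$. Since $\Phi_{\mathcal L}(U)$ is a function of $(X,\widetilde Y)$, we have $\bar a_{\mathcal L}=Km_{\mathcal L}$. Thus

$$
\|\widehat F-Km_{\mathcal L}\|_{\mathbb E}^2\le C\sigma^2\big(q/n+L^2\gamma^2/\lambda+\chi^2\pi\big). \tag{S.2}
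$$

*Bias.* Write

$$
Km_{\mathcal L}-m_{\mathcal L}=(K-I)(m_{\mathcal L}-S\theta)-\lambda SR\theta+SR(\Sigma-\widehat\Sigma)\theta .
$$

If $\mathcal L$ is good, the three terms have norms at most

$$\|m_{\mathcal L}-S\theta\|,\qquad b_0\sqrt{2\lambda},\qquad 2\|(\Sigma+\lambda I)^{-1/2}(\Sigma-\widehat\Sigma)\theta\|_2 .$$

Given $\mathcal L$, the last vector is a centered average of $N_1$ independent terms. Its second moment is at most $b_0^2\,\mathrm{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}/N_1\le2b_0^2q/n$. If $\mathcal L$ is not good, then $\|Km_{\mathcal L}-m_{\mathcal L}\|\le\chi\sigma$, because $|m_{\mathcal L}|\le\sigma$. Therefore

$$
\|Km_{\mathcal L}-m_{\mathcal L}\|_{\mathbb E}\le\|S\theta-m_{\mathcal L}\|_{\mathbb E}+C(\sigma+b_0)\big(\lambda+q/n+\chi^2\pi\big)^{1/2}. \tag{S.3}
$$

The triangle inequality, (S.2) and (S.3) prove the theorem. ∎

### S1.3 Proof of Corollary 1

Take a compactly supported $C^1$ orthonormal tensor wavelet basis $\{\phi_{jk}\}$ with more than $\beta$ vanishing moments. Include the scaling functions in level $0$, and keep the $O(2^{jd})$ functions of level $j$ whose supports meet $[0,1]^d$.

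We use two standard facts (Meyer, 1992), after extending $\mu\in\mathcal H$ to $\mathbb R^d$ with comparable Hölder norm. Its coefficients are $O(2^{-j(\beta+d/2)})$, and truncation at level $j_*$ has uniform error $O(2^{-j_*\beta})$.

Let $j_*\ge0$ be the least integer with $2^{-2j_*\beta}\le\psi$. For $0\le j\le j_*$, set

$$
\omega_j=1+\min\{j^2,(j_*-j)^2,j_*\},\qquad \Phi_{jk}=\sqrt{\omega_j}\,2^{-j\beta}\phi_{jk}.
$$

Since $\sum_j\omega_j^{-1}\le C$, every $\mu\in\mathcal H$ has a vector $\theta$ with $\|\theta\|_2\le C$ and $\|\mu-\theta^\top\Phi\|_\infty\le C\sqrt\psi$. For each $\m\in\mathcal H$ the sup norm of $\theta^\top\Phi$ is then bounded as well. Choose $\mu$ to minimize the oracle error over a finite uniform $\sqrt\psi$-net of $\mathcal H$. This gives a measurable $\theta$ with $b_0\le C$ and

$$\|S\theta-m_{\mathcal L}\|_{\mathbb E}\le\sqrt A+C\sqrt\psi .$$

Only boundedly many wavelets of each level are nonzero at any point. We may therefore take

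$$
H^2\asymp\sum_{j\le j_*}\omega_j2^{j(d-2\beta)},\qquad L^2\asymp\sum_{j\le j_*}\omega_j2^{j(d+2-2\beta)} .
$$

Moreover, $q\lesssim\psi^{-d/(2\beta)}\le n\psi$. There are three cases.

- If $2\beta>d+2$, then $L\lesssim1$, so $L\gamma\lesssim\psi$.
- If $2\beta<d+2$, then $L\lesssim\psi^{-(d+2-2\beta)/(4\beta)}=\psi^{1-1/s}$. Since $\gamma\le\psi^{1/s}$, again $L\gamma\lesssim\psi$.
- If $2\beta=d+2$, then $L\lesssim j_*+1\lesssim\log(e/\gamma)$.

Take $\lambda=\psi+L\gamma$. Then $\chi\lesssim n^{\max(r_{\rm in},1-r_{\rm in})}\log^2(2n)$, so $\chi^2\pi\lesssim1/n$. Theorem 1 now gives the first inequality.

For Step 2 we use the following result (Forster and Warmuth, 2002; in this form, Mourtada et al., 2022). Consider $N$ i.i.d. pairs with any design, regression function $g$, and conditional second moment of the response at most $\sigma^2$. For any linear space $\mathcal V$, the Forster–Warmuth estimator satisfies

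$$
\mathbb E\|\widehat g-g\|^2\le\inf_{v\in\mathcal V}\|v-g\|^2+C\sigma^2\dim(\mathcal V)/N. \tag{S.4}
$$

Let $\mathcal V$ consist of piecewise polynomials of degree less than $\beta_{\rm out}$ on $\asymp N_u^{1-r_{\rm out}}$ equal cubes. It approximates $f^*$ uniformly within $CN_u^{-r_{\rm out}/2}$. Condition on $(\mathcal L,\mathcal U_1)$. By (2.1), the regression function $g$ in Step 2 satisfies $\|g-f^*\|\le\|\widehat F-m_{\mathcal L}\|$. Hence (S.4) gives

$$
\|\widehat f-f^*\|_{\mathbb E}\le2\|\widehat F-m_{\mathcal L}\|_{\mathbb E}+CN_u^{-r_{\rm out}/2}.
$$

Squaring proves the second inequality. ∎

Applying (S.4) to the labeled pairs gives the supervised bound $Cn^{-r_{\rm out}}$ used in Corollary 2.

### S1.4 Proof of Theorem 3(i)

Replace $\widehat F$ by

$$\widetilde F=SR\Big\{\frac1n\sum_iY_i\Phi_{\mathcal L^{-i}}(U_i)\Big\},$$

where $S$ and $R$ refer to $\mathcal L$. Its values on $\mathcal U_2$ need only LOO data. We have $\mathbb E(\|SR\|^2\mid\mathcal L)\le(2+\chi\pi)/\lambda$. Lemma S1 with $a_{\mathcal C}=\Phi_{\mathcal C}$ then gives

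$$
\|\widetilde F-Km_{\mathcal L}\|_{\mathbb E}^2\lesssim(1+\chi\pi)\,(H^2/n+L^2\gamma^2)/\lambda .
$$

Use the features of Section S1.3 and $\lambda=\psi+L\gamma+H/\sqrt n$. If $2\beta>d$, then $H\lesssim1$. If $2\beta<d$, then $H^2\lesssim\psi^{1-d/(2\beta)}\le n\psi^2$. In both cases $\lambda\lesssim\psi+n^{-1/2}$. Conclude with (S.3), Step 2 and the supervised bound. ∎

## S2 Proofs of the Lower Bounds

By rescaling the response, we may assume $\sigma\ge2$. It suffices to bound the average of $\mathcal R(\widehat f)-c_AA$ under a prior on $\mathcal P_\gamma$.

### S2.1 A Common Construction

*Geometry.* Let $1/h$ and $b$ be positive integers. Partition $[0,1]^d$ into $Q=h^{-d}$ cubes, called cells, and put $M=Qb$. The *core* of a cube is the concentric cube with half the side length.

In the core of each covariate cube, place $bh^{-p}$ grid points, called atoms. Assign $b$ of them to each cell above that cube. The $M$ atoms can be taken $M^{-1/d_x}/4$ apart. Let $X$ be uniform on the atoms. There is no side input, so $\mathcal U$ carries no information.

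Write $z_c$ for the pseudo-label part of the center of cell $c$, and $e_1$ for the first coordinate vector of $\mathbb R^p$. Rescaled smooth bumps with disjoint supports give a constant $c_1>0$ with two properties.

- **(B1)** Any values on the atoms bounded by $c_1M^{-\beta_{\rm out}/d_x}$ extend to a function in $C^{\beta_{\rm out}}([0,1]^{d_x},B_{\rm out})$.
- **(B2)** For any signs $J=(J_c)$, some $\mu_J\in\mathcal H$ satisfies $\mu_J(w,z_c+ve_1)=c_1h^{\beta-1}J_cv$ for all atoms $w\in c$ and all $|v|\le h/4$.

We will choose a level $\rho\le n^{-r_{\rm out}}$ and arrange that

$$
n\rho\le M\lesssim n\rho,\qquad \epsilon^2=c_0\rho, \tag{S.5}
$$

where the small constant $c_0$ is fixed last. Then $M^{-2\beta_{\rm out}/d_x}\gtrsim\rho$, so (B1) allows all values in $[-\epsilon,\epsilon]$.

Let $Y\in\{-1,1\}$ have mean $f^*(w)=\epsilon\vartheta_w$, where the $\vartheta_w\in[-1,1]$ are independent under the prior. A response has Kullback–Leibler divergence at most $\epsilon^2$ from a fair sign. The mutual information between $\vartheta_w$ and $\mathcal L$ is therefore at most $n\epsilon^2/M\le c_0$. By Pinsker's inequality, the total variation distance $\mathrm{TV}_w$ between the posterior and the prior of $\vartheta_w$ satisfies

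$$
\mathbb E\,\mathrm{TV}_w^2\le c_0/2. \tag{S.6}
$$

*Posterior quantiles.* Suppose the $\vartheta_w$ are uniform on $[-1,1]$. Let $\Pi_w(\cdot\mid\mathcal C)$ be the distribution function on $[-1,1]$ with density proportional to $v\mapsto\prod_{(w,y)\in\mathcal C}(1+\epsilon vy)$. Define

$$
\zeta_w(\mathcal C)=2\Pi_w(\vartheta_w\mid\mathcal C)-1,\qquad \zeta_w=\zeta_w(\mathcal L),\qquad \delta=8\epsilon .
$$

**Lemma S2.** *Let $\epsilon\le1/16$.*

*(a) Given $\mathcal L$, the $\zeta_w$ are independent and uniform on $[-1,1]$.*

*(b) $\zeta_w(\mathcal C)$ depends on $\mathcal C$ only through the observations at $w$. Adding one observation changes it by at most $\delta$.*

*(c) $\mathbb E(\zeta_w-\vartheta_w)^2\le2c_0$.*

*Proof.* The posterior is a product with marginals $\Pi_w(\cdot\mid\mathcal L)$, which gives (a). One observation multiplies the normalized density by a factor within $2\epsilon/(1-\epsilon)\le4\epsilon$ of one, which gives (b). Part (c) follows from $|\zeta_w-\vartheta_w|\le2\,\mathrm{TV}_w$ and (S.6). ∎

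### S2.2 Proof of Theorem 2

**Step 1: The terms without $\gamma$.** These are the terms found by SZH; we include the short argument. Let $\rho=\min(n^{-r_{\rm out}},n^{-r_{\rm in}})$, $b=1$ and $1/h=\lceil(n\rho)^{1/d}\rceil$. Then (S.5) holds and $h^{2\beta}\gtrsim\rho$, so

$$
t=\epsilon h^{1-\beta}/c_1\le h/8 . \tag{S.7}
$$

For $w\in c$, take $G(w;\mathcal C)=z_c+te_1$, and let $\vartheta_w=J_c$ be a fair sign. Then $A=0$ by (B2). By (S.6), the Bayes risk is at least $\epsilon^2(1-2c_0)\gtrsim\rho$.

Next let $V=Y\in\{-a,a\}$ for a small constant $a$, and let $G$ be a nonconstant affine function of $V$ whose inverse lies in $\mathcal H$. Again $A=0$. The problem is now regression with at most $2N_u$ responses, and the same sign prior gives the bound $cN_u^{-r_{\rm out}}$.

It remains to prove the bound $c\rho$ for $\rho=\min(n^{-r_{\rm out}},\gamma^s)$. By the above, we may assume $\rho\ge n^{-r_{\rm in}}$.

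**Step 2: Choice of scales.** Take $h=1$ if $s=1$, and $1/h=\lceil\rho^{-1/(2\beta)}\rceil$ otherwise. Since $\gamma\ge\rho^{1/s}$, in both cases

$$
h^{2\beta}\gtrsim\rho,\qquad \gamma h^{\beta-1-d/2}\gtrsim\rho,\qquad Q\lesssim\rho^{-d/(2\beta)}\le n\rho. \tag{S.8}
$$

Set $b=\lceil n\rho/Q\rceil$. Then (S.5) and (S.7) hold.

**Step 3: The generator.** For now, the generator may depend on the parameters drawn from the prior. These are independent, and consist of:

- uniform variables $\vartheta_w$ on $[-1,1]$;
- fair signs $J_c$;
- for each cell $c$ and each multiset $\mathcal D$ of at most $n+1$ observations in $c$, a variable $\eta_c(\mathcal D)$ uniform on $[-2\delta,2\delta)$.

Given a context $\mathcal C$ and an atom $w\in c$, let $\mathcal C_c$ be the part of $\mathcal C$ in cell $c$. Let $\widehat y$ be the product of its responses, and let $\mathcal C^+$ be $\mathcal C_c$ with $(w,\widehat y)$ added. Define

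$$
\nu(w,\mathcal C)=\big\langle\eta_c(\mathcal C^+)+\zeta_w(\mathcal C^+)-\zeta_w(\mathcal C)\big\rangle,\qquad 
G(w;\mathcal C)=z_c+tJ_c\{\zeta_w(\mathcal C)+\nu(w,\mathcal C)\}e_1,
$$

where $\langle\cdot\rangle$ reduces modulo $4\delta$ into $[-2\delta,2\delta)$. The displacement from $z_c$ is at most $2t\le h/4$.

Deleting observation 1 affects $G(X;\mathcal L)$ only if $X_1$ and $X$ share a cell, which has probability $1/Q$. The change is then at most $5t\delta$. For every parameter value, the root mean square change is thus at most

$$
5t\delta/\sqrt Q=40\,\epsilon^2h^{1-\beta+d/2}/c_1\le\gamma/2,
$$

by (S.8), once $c_0$ is small.

By (B2), $\mu_J\{w,G(w;\mathcal L)\}=\epsilon\{\zeta_w+\nu(w,\mathcal L)\}$. Lemma S2(c) then bounds the prior mean of the oracle error:

$$
\mathbb EA\le\epsilon^2(4c_0+8\delta^2)\le516\,c_0\epsilon^2. \tag{S.9}
$$

**Step 4: The signs remain hidden.** Give the estimator $\mathcal L$ and the $n+1$ complete tables $G(\cdot;\mathcal L)$ and $G(\cdot;\mathcal L^{-i})$. Fix a cell $c$. Its entries are determined by pairs $(w,\mathcal C_c)$ with $w\in c$, and these pairs are of two types.

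*Type I:* $\mathcal C_c$ is $\mathcal L_c$, or is $\mathcal L_c$ with an observation $(w',y)$ removed, where $w'\ne w$. Then $\zeta_w(\mathcal C)=\zeta_w$. Distinct pairs give distinct multisets $\mathcal C^+$, and none of these equals $\mathcal L_c$. Given $(\mathcal L,\vartheta,J)$, the corresponding values of $\nu$ are therefore independent, uniform on $[-2\delta,2\delta)$, and independent of $\eta_c(\mathcal L_c)$.

*Type II:* $\mathcal C_c$ is $\mathcal L_c$ with an observation $(w,y)$ removed. Let $E_c$ be the event that the responses in $\mathcal L_c$ have product $1$ and $|\eta_c(\mathcal L_c)|<\delta$. On $E_c$, we have $\widehat y=y$ and $\mathcal C^+=\mathcal L_c$. By Lemma S2(b), no modular reduction occurs, so

$$
\zeta_w(\mathcal C)+\nu(w,\mathcal C)=\zeta_w+\eta_c(\mathcal L_c).
$$

Let $\Xi_c$ collect $(\zeta_w)_{w\in c}$, the Type I values of $\nu$, and $\eta_c(\mathcal L_c)$. Conditionally on $\mathcal L$, $J$ and the parameters of the other cells, its coordinates are independent and symmetric. Hence $J_c$ is independent of

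$$
\mathcal G_c=\sigma(\mathcal L,\ J_c\Xi_c,\ \text{the parameters of the other cells}).
$$

In particular, $\mathbb E(\zeta_w\mid\mathcal G_c)=0$ for $w\in c$. The event $E_c$ belongs to $\mathcal G_c$, and on $E_c$ all the tables are $\mathcal G_c$-measurable.

Given the atom counts $n_w$, the product of the responses in $c$ has mean $\prod_{w\in c}\mathbb E(\epsilon\vartheta_w)^{n_w}\ge0$. Thus $\mathbb P(E_c)\ge1/4$. Also, $E_c$ is independent of $\zeta_w$. For every estimator,

$$
\mathbb E\{\widehat f(w)-\epsilon\zeta_w\}^2\ge\epsilon^2\,\mathbb E(\zeta_w^2\mathbf 1_{E_c})\ge\epsilon^2/12 .
$$

With Lemma S2(c), this gives

$$
\mathbb E\,\mathcal R(\widehat f)\ge\epsilon^2(1/24-2c_0). \tag{S.10}
$$

**Step 5: A single known generator.** We now move the tables into the response noise. Attach to each observation an independent tag, uniform on $\{1,\dots,T\}$. Call a triple (atom, sign, tag) a *unit*.

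For each set $\mathcal S$ of $n-1$ or $n$ units with distinct tags, regard the table $G(\cdot;\mathcal S)$ as a point of the torus $[0,1)^{Mp}$. As part of the prior, draw shares $(a_{\mathcal S,o})_{o\in\mathcal S}$ uniformly on this torus, subject to their sum being that table. Do this independently for different $\mathcal S$.

For a unit $o$, encode its tag and its finitely many shares as a number $\mathrm{code}(o)\in(0,1/2)$, using a fixed Borel injection. Replace its sign $y$ by the response $y+\tau\,\mathrm{code}(o)$, where $\tau$ is a fresh fair sign. The regression function is unchanged. The response is bounded by $3/2$, and it determines $y$, the tag and the shares.

Let $G^\circ$ decode and add the relevant shares when the tags in its context are distinct, and return a constant otherwise. This generator does not depend on the prior parameters.

Let $\Omega$ be the event that the $n$ observed tags are distinct. It is independent of the parameters, atoms and signs, and $\mathbb P(\Omega^c)\le n^2/T$. On $\Omega$, $G^\circ$ reproduces the $n+1$ tables of Step 4. Its mean square change under deletion is therefore at most $\gamma^2/4+pn^2/T$. Using $\mu=0$ on $\Omega^c$, the bound (S.9) grows by at most $\epsilon^2n^2/T$.

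If $\mathcal S$ is not contained in the observed set of units, at least one of its shares is missing. Its observed shares are then independent and uniform, whatever its table. On $\Omega$, the new labeled sample can thus be simulated from the information given in Step 4. So (S.10), multiplied by $\mathbb P(\Omega)$, holds for every estimator that knows $G^\circ$.

Choose $c_0$ small in terms of $c_A$, and then $T$ large. Assumptions 1 and 2 hold, and the prior mean of $\mathcal R(\widehat f)-c_AA$ is at least $\epsilon^2/48\gtrsim\rho$. ∎

### S2.3 Proof of Theorem 3(ii)

Let $\rho$ be the minimum in the statement. By Theorem 2, we may assume $\rho>n^{-r_{\rm in}}\ge n^{-2\beta/(2\beta+d_x)}$. Since $\mathcal P_\gamma$ increases with $\gamma$, we may also decrease $\gamma$ until $\rho=n^{-1/2}(\gamma\sqrt n)^{1-d_x/(2\beta)}$.

Use Section S2.1 with covariate cubes as the cells, so that $Q=h^{-d_x}$. Take $1/h=\lceil(\gamma\sqrt n)^{-1/\beta}\rceil$. Then

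$$
\rho\asymp\gamma\sqrt Q\asymp h^\beta\sqrt{Q/n}. \tag{S.11}
$$

Because $2\beta>d_x$, the lower bound on $\rho$ implies $h\gtrsim n^{-1/(2\beta+d_x)}$, and hence $Q\lesssim n\rho$. Set $b=\lceil n\rho/Q\rceil$, so that (S.5) holds.

Let the $\vartheta_w$ be uniform, and let $J$ be a single fair sign. Let $z_0$ be the center of $[0,1]^p$. Fix $c_2>0$ such that $c_2(\tilde y_1-1/2)$ has Hölder norm at most $B_{\rm in}/2$. For a large constant $C_1$, put $a=1+C_1\sqrt b$ and define, for $w\in c$,

$$
G(w;\mathcal C)=z_0+\frac{\epsilon J}{c_2}\,\mathrm{clip}_a\Big\{-\sum_{w'\in c,\ w'\ne w}\zeta_{w'}(\mathcal C)\Big\}e_1 .
$$

By (S.11), $\epsilon a\lesssim C_1\sqrt{c_0}\,h^\beta$. For small $c_0$, the values of $G$ lie in $[0,1]^p$. The root mean square change under deletion is at most $\epsilon\delta/(c_2\sqrt Q)\le\gamma$.

*Oracle error.* Let $Z_c=\sum_{w\in c}\zeta_w$. By the bound on $\epsilon a$, there is a function $g$ of Hölder norm at most $B_{\rm in}/2$ that equals $\epsilon\,\mathrm{clip}_a(-Z_c)$ on the core of each cell. Then $\mu(x,\tilde y)=c_2J(\tilde y_1-1/2)-g(x)$ belongs to $\mathcal H$, and

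$$
\mu\{w,G(w;\mathcal L)\}=\epsilon\{\mathrm{clip}_a(\zeta_w-Z_c)-\mathrm{clip}_a(-Z_c)\}.
$$

This equals $\epsilon\zeta_w$ when $|Z_c|\le C_1\sqrt b$, and it is always within $\epsilon$ of $\epsilon\zeta_w$. Chebyshev's inequality and Lemma S2 give $\mathbb EA\le\epsilon^2(4c_0+C_1^{-2})$.

*Risk.* The value $G(w;\mathcal C)$ ignores the observations at $w$, so $G(X_i;\mathcal L^{-i})=G(X_i;\mathcal L)$. All LOO data are thus functions of $\mathcal L$, $\mathcal U$ and $(J\zeta_w)_w$. By Lemma S2(a), $J$ is independent of these. Hence $\mathbb E\{\widehat f(w)-\epsilon\zeta_w\}^2\ge\epsilon^2/3$, and so

$$\mathbb E\,\mathcal R(\widehat f)\ge\epsilon^2(1/6-2c_0).$$

Choosing $C_1$ large and then $c_0$ small gives $\mathfrak M_{\rm LOO}\ge\epsilon^2/12\gtrsim\rho$. ∎

## References

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*.

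Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.

Breiman, L. (1996). Stacked regressions. *Machine Learning*, 24.

Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *NeurIPS*.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

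Hollmann, N. et al. (2025). Accurate predictions on small data with a tabular foundation model. *Nature*, 637.

Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4.

Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A. V. and Gulin, A. (2018). CatBoost: unbiased boosting with categorical features. *NeurIPS*.

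Su, J., Zhou, Y. and Huang, J. (2026). Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. *Statistical Applications in Genetics and Molecular Biology*, 6.

Wolpert, D. H. (1992). Stacked generalization. *Neural Networks*, 5.

Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

Zrnic, T. and Candès, E. J. (2024). Cross-prediction-powered inference. *Proceedings of the National Academy of Sciences*, 121.
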